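# The Implicit Regularization of Momentum Gradient Flow in Deep Networks: Directional Convergence and Its Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For least squares, the path of momentum gradient flow (MGF) is known to resemble the ridge path. We ask what remains true for deep networks. Suppose that the loss is locally Lipschitz, bounded below and definable in an o-minimal structure, with subgradients of size $O(\exp(\|\beta\|^p))$ for some $p<2$. This covers ReLU networks, residual networks and transformers with the usual losses. We prove that every MGF trajectory either converges, or escapes to infinity and converges in direction. In the second case, the momentum-averaged gradient asymptotically satisfies the ridge stationarity equation, in a mean square sense. No homogeneity, smoothness, separability or small initial loss is assumed. The exponent 2 is sharp: for every $p>2$ we give an explicit loss on $\mathbb R^3$ with an escaping trajectory that has no limit direction. Thus Thom's gradient conjecture at infinity, which holds for gradient flow on all definable $C^1$ losses, can fail once momentum is added.

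## 1 Introduction

An optimization algorithm can regularize a model through the path it takes. For least squares, Ali et al. [2019] bounded the risk of gradient flow (GF) by that of ridge regression. Wang et al. [2022] obtained such a comparison for MGF, the continuous-time form of momentum gradient descent (MGD), and asked for a corresponding theory for deep nonlinear networks.

The weights of a deep network often diverge, in classification [Lyu and Li, 2020] and also in regression [Kranz et al., 2025]. The first question is then whether the algorithm selects a direction at all. For GF, Ji and Telgarsky [2020] proved this for homogeneous networks, and Cai et al. [2025] for nearly homogeneous ones, once the loss is small. The general question is the version at infinity of Thom's gradient conjecture [Kurdyka et al., 2000; Kurdyka and Parusiński, 2006; Grandjean, 2007]. Do et al. [2026] recently settled it for GF on every definable $C^1$ function.

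Less is known with momentum. Bounded MGF trajectories converge for analytic losses [Haraux and Jendoubi, 1998] and for definable $C^2$ losses [Bégout et al., 2015]. Gronich and Vardi [2026] characterize limit directions of momentum methods on smooth homogeneous networks. The obstacle to a general result is that the Hessian may be unbounded or may not exist. The trajectory can then oscillate rapidly across a narrow valley, and its velocity has no pointwise relation to the gradient.

Our contributions are the following.

- We construct almost Lipschitz vector fields adapted to any definable loss. Testing MGF against them averages out the oscillations (Section 3).
- We prove that bounded trajectories have finite length, also for nonsmooth losses (Theorem 1).
- We prove that the direction of every unbounded trajectory has finite length, under the growth condition with $p<2$ (Theorem 2).
- We show that unbounded trajectories asymptotically satisfy the ridge stationarity equation, and identify its parameter (Theorem 3).
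- We show that directional convergence fails for every $p>2$, even with a locally Lipschitz gradient (Theorem 4).

Testing Newton's equation against a vector field is the classical virial method, used for instability problems by Palamodov [1995]. Comparison with a worst definable curve is the talweg method of D'Acunto and Kurdyka [2021], and control functions come from Kurdyka et al. [2000]. Our main new step combines definable choice with the selection theorem of Fefferman and Shvartsman [2018].

## 2 The Continuous-time Form of MGD for Definable Losses

### 2.1 Momentum Gradient Flow

Let $L:\mathbb R^d\to\mathbb R$ be the loss, $\partial L$ its Clarke subdifferential and $\mu>0$. An MGF trajectory is a $C^1$ curve on $[0,\infty)$, with locally absolutely continuous derivative, such that
$$\beta''+\mu\beta'+g=0,\qquad g(t)\in\partial L(\beta(t))\quad\text{for a.e. }t. \tag{1}$$
Write $v=\beta'$, $\rho=\|\beta\|$, $u=\beta/\rho$ and $E=L(\beta)+\|v\|^2/2$.

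**Assumption A1.** $L$ is locally Lipschitz, bounded below and definable in an o-minimal structure on the real field.

**Assumption A2.** For some $p<2$ and $C$, we have $\|g\|\le C\exp(\|\beta\|^p)$ whenever $g\in\partial L(\beta)$ and $L(\beta)\le E(0)$.

**Remark 1.** Affine and convolutional layers, skip connections, ReLU, GELU, sigmoid, pooling, softmax attention and normalization with a positive stabilizer are definable in a common structure. Their values and Lipschitz constants on balls grow polynomially, and composition preserves this. So A1 and A2 hold for every network built from them, on any finite data set, with the square, hinge, logistic or cross-entropy loss.

Under A1, the graph of $\partial L$ is definable. Along any absolutely continuous curve $x$, for a.e. $t$,
$$(L\circ x)'=\langle g,x'\rangle\quad\text{for all }g\in\partial L(x(t)) \tag{2}$$
[Davis et al., 2020]. Hence $E'=-\mu\|v\|^2$, and $v$ is bounded.

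In the proofs we rescale time and the loss so that $\mu=1$, and add a constant so that $E(t)\downarrow0$. We may assume $E(0)>0$ and $p\ge1$. Fix $\alpha\in(0,1)$ with $\bar p:=p(1+\alpha)<2$. Constants $C$ may depend on the loss and the trajectory.

### 2.2 Basic Tools

We use definable choice, $C^2$ cell decomposition and uniform finiteness [van den Dries, 1998]. In particular, the members of a definable family of univariate functions are $C^2$ and monotone on a uniformly bounded number of pieces. By Speissegger [1999], we may enlarge the structure so that it contains $\exp$ and all antiderivatives of its continuous univariate functions.

*Integrable* and *nonintegrable* refer to nonnegative definable functions near $+\infty$. An integrable function eventually decreases to zero, and it is $o(n)$ for every nonintegrable $n$. The derivative of a polynomially bounded definable function is polynomially bounded near $+\infty$.

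**Selection theorem** [Fefferman and Shvartsman, 2018]. *Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $N=2^d$ points admits a $\nu$-Lipschitz selection, then the whole space admits a $C_d\nu$-Lipschitz selection.*

## 3 Measures of Motion

### 3.1 The Cost of Moving a Window

A *window* is a triple $q=(r,c,\delta)$ with $r\ge1$, $0\le c\le E(0)$ and $0<\delta\le1$. Put
$$D(q)=\{\beta:\ L(\beta)\le c,\ \ \big|\|\beta\|/r-1\big|\le\delta\}.$$
For $0<x\le4$ let $\Lambda(x)=\log(40/x)$ and $\omega(x)=x\Lambda(x)^{1+\alpha}$, and let $\omega(0)=0$. The function $\omega$ increases and $\omega(x)/x$ decreases, so $\omega(\|x-x'\|)$ is a metric on the ball of radius 2.

Fix $a,b\in\mathbb R$. The *cost* of a tuple $\beta_1,\dots,\beta_N\in D(q)$, with $x_i=\beta_i/r$, is the infimum of those $\nu$ for which there are $\xi_1,\dots,\xi_N\in\mathbb R^d$ satisfying
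$$\|\xi_i\|\le\nu,\qquad |\langle \xi_i,x_i\rangle|\le\nu\sqrt\delta, \tag{3}$$
$$|\langle g,a\beta_i+r\xi_i\rangle-b|\le\nu\sqrt{c-L(\beta_i)}\quad\text{for all }g\in\partial L(\beta_i), \tag{4}$$
$$\|\xi_i-\xi_j\|\le\nu\,\omega(\|x_i-x_j\|). \tag{5}$$
Let $\nu(q;a,b)\in[0,\infty]$ be the supremum of the costs, or zero if $D(q)$ is empty. This function is definable. It measures how fast the points must move when $\log r$ changes at rate $a$ and $c$ changes at rate $b$.

**Lemma 1.** *Let $\tau\mapsto q_y(\tau)$ be a definable family of curves of windows. There is a bounded definable function $\varphi(y,\tau)$, continuous and nondecreasing in $\tau$, such that for each $y$ and all but finitely many $\tau$,*
$$\nu(q_y(\tau);\,r'/r,\,c')\le\partial_\tau\varphi(y,\tau).$$

*Proof.* Consider any definable choice of tuples $\beta_i(y,\tau)\in D(q_y(\tau))$. Put
$$o_i=\big|\|x_i\|^2-1\big|\le3\delta,\qquad k_i=c-L(\beta_i),\qquad x_i-x_j=d_{ij}n_{ij},$$
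where $d_{ij}\ge0$ and $\|n_{ij}\|=1$. Let $U$ list all the quantities $x_i$, $\sqrt{o_i}$, $\sqrt{k_i}$, $n_{ij}$ and $\Lambda(d_{ij})^{-\alpha}$, the last two being set to zero when $d_{ij}=0$. The map $U$ is bounded and definable. Thus $\int^\tau\|U'\|_1$ is a sum of boundedly many increments of its coordinates, and is itself bounded and definable.

Take $\xi_i=x_i'$, so that $\beta_i'=(r'/r)\beta_i+r\xi_i$. On a definable curve, the exceptional set in (2) is finite. For all but finitely many $\tau$ we therefore have
$$|\langle\xi_i,x_i\rangle|=\sqrt{o_i}\,|(\sqrt{o_i})'|,\qquad |\langle g,\beta_i'\rangle-c'|=2\sqrt{k_i}\,|(\sqrt{k_i})'|,$$
$$\|\xi_i-\xi_j\|\le d_{ij}\|n_{ij}'\|+\alpha^{-1}\omega(d_{ij})\,|(\Lambda(d_{ij})^{-\alpha})'|.$$
So the tuple has cost at most $C\|U'\|_1$.

Where $\nu>0$, first choose tuples of cost at least $\min(\nu,M)/2$, treating $M$ as one more parameter. This gives $\int\min(\nu,M)\,d\tau\le C$ for all $M$. Hence, for each $y$, $\nu$ is infinite at only finitely many $\tau$. Now choose tuples of cost at least $\nu/2$ where $0<\nu<\infty$, put $U=0$ elsewhere, and take $\varphi=C\int^\tau\|U'\|_1$. ∎

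### 3.2 A Virial Inequality

Let $v_\perp$ be the component of $v$ orthogonal to $\beta$.

**Lemma 2.** *Suppose that $\beta(t)\in D(q)$ and $c-h\le E(t)\le c$ on $[t_0,t_1]$, where $0<h\le1$. Put $T=t_1-t_0$, $\ell=\int\|v\|\,dt$, $\ell_\perp=\int\|v_\perp\|\,dt$ and $K=r^{\bar p}+\log^2(1/h)$. If $\nu(q;a,b)\le\nu<\infty$, then*
$$\Big|\frac a2\big(\rho(t_1)^2-\rho(t_0)^2\big)+bT\Big|\le C\big(|b|+|a|r\sqrt h\big)+C\nu\Big(r\ell_\perp+(1+r\sqrt\delta)\ell+(r+T)\sqrt h+Kh\Big). \tag{6}$$

*Proof.* We may assume $\nu>\nu(q;a,b)$. At each point of $D(q)/r$, conditions (3) and (4) define a nonempty compact convex set. The selection theorem gives a field $\xi$ on $D(q)/r$ that satisfies (3), (4) and $\|\xi(x)-\xi(x')\|\le C_d\nu\,\omega(\|x-x'\|)$.

By A2, we have $r(1+\|g\|+\|v\|)\le B:=Cr\exp((2r)^p)$ on the time interval. Set $\eta=h/B^2$ and $M=C_d\nu\Lambda(\eta)^{1+\alpha}\le C\nu K$. Then $\|\xi(x)-\xi(x')\|\le M(\|x-x'\|+\eta)$. Define, coordinate by coordinate,
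$$\tilde\xi^{\,k}(x)=\inf_{x'}\big(\xi^k(x')+M\|x-x'\|\big).$$
The field $\tilde\xi$ is $C\nu K$-Lipschitz, and $\|\tilde\xi-\xi\|\le CM\eta\le C\nu\sqrt h/B$.

Let $X=a\beta+r\tilde\xi(\beta/r)$ along the trajectory. Since $\sqrt{c-L(\beta)}\le\sqrt h+\|v\|$, we have
$$\|X\|\le Cr(|a|+\nu),\qquad \|X'\|\le(|a|+C\nu K)\|v\|,\qquad |\langle X,g\rangle-b|\le C\nu(\sqrt h+\|v\|),$$
$$|\langle X,v\rangle-a\langle\beta,v\rangle|\le C\nu\big(r\|v_\perp\|+r\sqrt\delta\|v\|+\sqrt h\big).$$
Put $\chi=\min(1,t-t_0,t_1-t)$. Integrating $(\chi\langle X,v\rangle)'$ and using (1) gives
$$\int\langle X,v\rangle+b\int\chi=\int(\chi'+1-\chi)\langle X,v\rangle+\int\chi\langle X',v\rangle-\int\chi\big(\langle X,g\rangle-b\big).$$
Recall that $\int\|v\|^2\le h$. The first integrand on the right is supported on a set of measure at most 2, so its integral is $O(r(|a|+\nu)\sqrt h)$. The second integral is $O((|a|+\nu K)h)$, and the third is $O(\nu(T\sqrt h+\ell))$. As $|T-\int\chi|\le1$, (6) follows. ∎

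This is the only place where A2 is used.

## 4 Length Bounds

Apply Lemma 1 to the curves $c\mapsto(r,c,1)$, with parameter $r$, and add $c$ to the resulting function. We obtain a bounded definable $\varphi(r,c)$, continuous in $c$, with $\varphi_c\ge1+\nu((r,c,1);0,1)$ at all but finitely many $c$.

**Lemma 3.** *If $r\ge1$ and $\rho\le2r$ on $[t_0,t_1]$, then*
$$\int_{t_0}^{t_1}\|v\|\,dt\le Cr\big[\varphi(r,E(t_0))-\varphi(r,E(t_1))\big]+Cr^{\bar p/2}. \tag{7}$$

*Proof.* For $k\ge0$, let $J_k$ be the set of nonexceptional $c$ with $2^k\le\varphi_c<2^{k+1}$. These sets have uniformly boundedly many components, and $\sum2^k|J_k|\le C$. Cut $J_k$ into at most $|J_k|/h_k+C$ intervals of length at most $h_k=h_04^{-k}$, where $h_0$ is a small constant.

Consider a time interval on which $E$ stays in one piece and drops by $\Delta$. Use (6) with $a=0$, $b=1$, $\nu=2^{k+1}$, $h=h_k$ and $c$ equal to the initial energy of this interval. For small $h_0$, the term $C\nu T\sqrt h$ is at most $T/2$. Hence $T\le C(2^kr\ell+r^{\bar p})$. Cauchy–Schwarz gives $\ell^2\le T\Delta$, so
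$$\ell\le C\big(2^kr\Delta+r^{\bar p/2}\sqrt{h_k}\big).$$
Sum over the pieces. The first terms give the first term of (7). The second terms give the second, because $\sum_k(|J_k|/h_k+C)\sqrt{h_k}\le C$. A single energy level carries no length, since $E'=-\|v\|^2$. ∎

**Theorem 1.** *Under A1 and A2, every MGF trajectory either has finite length and converges to a point where $0\in\partial L$, or satisfies $\|\beta(t)\|\to\infty$.*

*Proof.* A bounded trajectory has finite length by (7). Its velocity is Lipschitz and has integrable norm, so it tends to zero. Then $\int_t^{t+1}g\to0$ by (1). The limit point is critical because $\partial L$ is upper semicontinuous with convex values.

If the trajectory is unbounded but $\liminf\rho<\infty$, it crosses from radius $r$ to radius $2r$ at arbitrarily late times, for every large fixed $r$. The bracket in (7) tends to zero along these crossings. Thus $r\le Cr^{\bar p/2}$, which is false for large $r$. ∎

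From here to the end of Section 5, assume $\rho\to\infty$. In particular, $E>0$ at all times.

**Lemma 4.** *There is a definable decreasing function $R$, with $R(c)\to\infty$ as $c\downarrow0$, such that $\log(\rho/R(E))$ is bounded for large $t$.*

*Proof.* By (7), for large $r$ every crossing of the annulus $r\le\rho\le2r$ lowers $\varphi(r,E)$ by at least a fixed $c_0>0$. During the crossing, $E$ therefore takes one of the values $E_i(r)$ defined by $\varphi(r,E_i(r))=ic_0$. Only finitely many integers $i$ are possible.

Discard the indices that do not occur for arbitrarily large $r$. The remaining $E_i$ are definable and positive, and tend to zero. So they have decreasing inverses $R_i$ near zero. Each crossing with large $r$ contains a time at which $r=R_i(E)$.

Let $R$ be a positive multiple of some $R_i$, such that none of the ratios $R_j/R$ has its limit in $[2,4]$. We claim that if $\rho\le2R(E)$ at a late time, then $\rho<4R(E)$ from then on. Otherwise, let $t_1$ be the first later time of equality, and put $r=2R(E(t_1))$. The trajectory crosses the annulus between these times. During that crossing, $2R(E)\le r\le\rho\le4R(E)$. So some $R_j(E)/R(E)$ lies in $[2,4]$, a contradiction.

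Fix a remaining index $i$. Then $1\le\rho/R_i(E)\le2$ at arbitrarily late times. For large $M$, the claim applies to both $MR_i$ and $R_i/M$. The first choice gives $\rho<4MR_i(E)$ eventually. The second gives $\rho>2R_i(E)/M$ eventually. ∎

## 5 Asymptotic Analysis

### 5.1 Reduction to the Plane

Put $\tau=\log R(E)$ and $z=\tau-\log\rho$. The clock $\tau$ increases to infinity, and the point $\pi=(\tau,z)$ eventually stays in a strip $\{\tau>\tau_0,\ |z|<z_0\}$. Write $E=c(\tau)$, and set
$$\psi(\tau)=-c'(\tau)>0,\qquad \delta(\tau)=\psi(\tau)e^{-\tau},\qquad \gamma(\tau)=e^{-\min(1/2,\,2-\bar p)\tau}.$$
Both $\psi$ and $\psi'$ tend to zero. To a point $\pi$ of the strip attach the window $q(\pi)=(e^{\tau-z},c(\tau),2\delta(\tau))$. Define
$$\nu_\pi(w_1,w_2)=\nu\big(q(\pi);\,w_1-w_2,\,-\psi w_1\big),\qquad m(\pi)=\frac1{1+\nu_\pi(0,1)}.$$
Thus $\nu_\pi(w)$ is the cost of moving $\pi$ with velocity $w$. By Lemma 1, $\int dz/m(\tau,z)\le C$ uniformly in $\tau$.

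**Lemma 5.** *Let $\Phi$ be a bounded definable $C^2$ function on an open definable subset $O$ of the strip. There is an integrable $\varepsilon\ge\tau^{-2}$ such that each $\pi\in O$ with large $\tau$ admits $s\in\mathbb R$ with*
$$\nu_\pi(1,s)+|s|+|\Phi_\tau+s\Phi_z|\le\varepsilon(\tau). \tag{8}$$

*Proof.* Take the infimum of the left side over $s$, and truncate it at 1. Let $\varepsilon_0(\tau)$ be the supremum of this quantity over the slice of $O$. Choose a definable curve $z(\tau)$ attaining at least half of the supremum, and use $s=z'(\tau)$. The first term of (8) is then integrable by Lemma 1. The other two are absolute derivatives of bounded definable functions, so they are integrable too. Hence $\varepsilon=\varepsilon_0+\tau^{-2}$ works. ∎

Starting at a late time, divide the trajectory into blocks $[t_j,t_{j+1}]$. Let $\pi_j=(\tau_j,z_j)$ be the initial point of block $j$. The quantities $r=\rho(t_j)$, $\psi$, $\delta$, $\gamma$, $\varepsilon$ and $m$ are evaluated there. Over the block, put
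$$A=\Delta\tau,\qquad S=\Delta\log\rho,\qquad \Theta=\int\|u'\|\,dt,\qquad M=\int\frac{\|v\|}\rho\,dt,\qquad \sigma=\frac{\psi\,(t_{j+1}-t_j)}{r^2}.$$
The block ends when $A+M=\delta$. Each block has finite duration, and $t_j\to\infty$. Our goal is to prove $\sum_j\Theta_j<\infty$.

**Lemma 6.** *There are $c_1,C_1>0$ with the following property. Let $\Phi,O,\varepsilon$ be as in Lemma 5, with $\Phi_z\ge0$. For all large $j$ with $\pi_j\in O$,*
$$A\ge\delta/12,\qquad|\sigma-S|\le C_1\varepsilon\delta. \tag{9}$$
*If also the segment $[\pi_j,\pi_{j+1}]$ lies in $O$ and $\|\nabla^2\Phi\|\le e^{\tau_j/2}$ on it, then*
$$\Delta\Phi\ge\Phi_z(\pi_j)\Big[c_1\Big(\frac{\Theta^2}\delta+m^2\delta\Big)-C_1\varepsilon^2\delta\Big]-2\varepsilon\delta. \tag{10}$$

*Proof.* On the block, $\rho$ and $\psi$ change by factors $1+O(\gamma)$. The energy drops by $\psi A(1+O(\gamma))$, which is at most $h:=2\psi\delta$. Minkowski's inequality and Cauchy–Schwarz give
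$$S^2+\Theta^2\le M^2\le(1+C\gamma)A\sigma. \tag{11}$$
We have $r\asymp e^\tau$, $\sqrt h=\sqrt2\,\psi e^{-\tau/2}$ and $K\psi\le Cr^{\bar p}$. Dividing (6) by $r^2$ therefore yields, whenever $\nu_{\pi_j}(w)$ is finite,
$$|(w_1-w_2)S-w_1\sigma|\le C\nu_{\pi_j}(w)\big(\Theta+\g(\delta+\sigma)\big)+C\gamma\|w\|\delta,\qquad \g:=\gamma. \tag{12}$$

Use $w=(1,s)$ from (8). For large $j$, this gives first $\sigma\le2\delta$ and then
$$|(1-s)S-\sigma|\le C(\varepsilon\Theta+\gamma\delta). \tag{13}$$
By (11), $M^2\le3A\delta$. Since $A+M=\delta$ and $\gamma\le\varepsilon^2$, (9) follows.

Put $Q=\Delta z-sA=(1-s)A-S$. We show that $Q$ is at least the bracket in (10). If $S\le A/2$, then $Q\ge A/4\ge\delta/48$. This suffices, because $\Theta\le\delta$ and $m\le1$.

Otherwise $\delta/24\le S\le\delta$. By (11) and (13),
$$SQ\ge\Theta^2-C\varepsilon\Theta\delta-C\gamma\delta^2\ge\Theta^2/2-C\varepsilon^2\delta^2.$$
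Also, (12) with $w=(0,1)$ gives $m\delta\le C(\Theta+\gamma\delta)$, which is trivial when $m=0$. These two inequalities prove the bound on $Q$.

Finally, Taylor's formula gives $\Delta\Phi=\Phi_zQ+(\Phi_\tau+s\Phi_z)A+O(e^{\tau_j/2}\delta^2)$. Since $\delta\le e^{-\tau_j}$, (10) follows. ∎

Taking $O$ to be the whole strip shows that $\delta_j\le12(\tau_{j+1}-\tau_j)$ for all large $j$. Consequently,
$$\sum_j f(\tau_j)\delta_j<\infty\quad\text{for every integrable }f. \tag{14}$$

### 5.2 Directional Convergence

The next lemma provides barriers on both sides of any definable curve in the strip.

**Lemma 7.** *Let $\zeta(\tau)$ be bounded and definable, and let $f_0>0$ be integrable. There are an integrable $f\ge2f_0$ and a nonintegrable $n$ such that, for large $\tau$,*
$$m(\tau,z)\ge n(\tau)\quad\text{whenever}\quad f/2\le|z-\zeta|\le2f.$$

*Proof.* For $k\ge1$, consider
$$Z(\tau,k)=\{|z-\zeta|:\ z\ne\zeta,\ m(\tau,z)\le k|z-\zeta|\}.$$
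These sets have at most $N_0$ components, for some constant $N_0$. Since $\int dz/m\le C$, two points of one component have ratio at most $e^{Ck}$.

Call a positive definable function *resonant* if, for some $k$, its value lies in $Z(\tau,k)$ for all large $\tau$. A ratio of positive definable functions has a limit in $[0,\infty]$. So the pigeonhole principle shows that resonant functions have at most $N_0$ distinct orders of magnitude. Choose one representative of each order.

Let $a_1$ be the sum of $f_0$ and the integrable representatives. Let $a_2$ be the minimum of 1 and the nonintegrable representatives. Then
$$f_1=a_1\Big/\Big(\int_\tau^\infty a_1\Big)^{1/2}\ \text{ is integrable},\qquad f_2=a_2\Big/\int^\tau a_2\ \text{ is nonintegrable}.$$
As $f_1/a_1\to\infty$ and $f_2/a_2\to0$, no resonant function lies between $f_1$ and $f_2$. By definable choice, it follows that
$$Y(\tau)=\min\Big(\tau,\ \inf_{f_1\le|z-\zeta|\le f_2}\frac{m(\tau,z)}{|z-\zeta|}\Big)\longrightarrow\infty.$$
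Take $f=2f_1+Y'/Y^2$ and $n=Yf/2$. The function $f$ is integrable, so $2f\le f_2$ eventually. The function $n\ge Y'/(2Y)$ is nonintegrable. ∎

**Theorem 2.** *Under A1 and A2, every unbounded MGF trajectory satisfies $\int^\infty\|u'\|\,dt<\infty$. In particular, $\beta(t)/\|\beta(t)\|$ converges.*

*Proof.* Apply Lemma 1 to the vertical lines of the strip, and add $z$. This gives a bounded definable $\Phi$, increasing in $z$. On an open definable set $O$ of full measure, $\Phi$ is $C^2$ and $\Phi_z\ge1/m$. Let $\varepsilon$ be given by Lemma 5. Call a point *bad* if it is outside $O$, or if
$$\varepsilon\Phi_z>\sqrt{c_1/(2C_1)}\qquad\text{or}\qquad\|\nabla^2\Phi\|>e^{\tau/3}.$$

The bad set has finite area. The first inequality holds on a subset of measure $O(\varepsilon)$ of each vertical slice, because $\Phi$ is bounded and monotone there. For the second, restrict to $k\le\tau\le k+1$. The second derivative in one of the directions $(1,0)$, $(0,1)$, $(1,1)$ then has size at least $e^{k/3}/C$. On each line in that direction, such points form boundedly many intervals. Each has length $O(e^{-k/6})$, since $\Phi$ is bounded. Fubini's theorem proves the assertion.

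By cell decomposition, for large $\tau$ the bad set lies in finitely many bands $|z-\zeta_i|\le f_0/2$. Here the $\zeta_i$ are bounded and definable, and $f_0\ge\tau^{-2}$ is integrable. For any integrable $f\ge\tau^{-2}$, the first two derivatives of $(z-\zeta_i)/f$ are polynomially bounded in $\tau$. This function therefore changes by $o(1)$ along a segment $[\pi_j,\pi_{j+1}]$.

*Case 1: eventually $|z_j-\zeta_i(\tau_j)|>f_0(\tau_j)$ for every $i$.* Then late segments avoid the bad set. Using $m\ge1/\Phi_z$ in (10), we get
$$\Delta\Phi\ge\frac{c_1}2\Big(\frac{\Phi_z\Theta^2}\delta+\frac\delta{\Phi_z}\Big)-2\varepsilon\delta\ge c_1\Theta-2\varepsilon\delta.$$
Since $\Phi$ is bounded, (14) gives $\sum\Theta_j<\infty$.

*Case 2: for some $\zeta=\zeta_i$, we have $|z_j-\zeta(\tau_j)|\le f_0(\tau_j)$ infinitely often.* Take $f$ and $n$ from Lemma 7, and put $\Psi=(z-\zeta)/f$. Apply Lemmas 5 and 6 to $\Psi$ on $\{|\Psi|<3\}$, with a new integrable $\varepsilon$. Whenever $1/2\le|\Psi(\pi_j)|\le2$ and $j$ is large,
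$$\Delta\Psi\ge\frac\delta f\big(c_1n^2-C_1\varepsilon^2-2\varepsilon f\big)>0,$$
because $\varepsilon$ and $f$ are $o(n)$.

The increments of $\Psi$ tend to zero. Hence each of the conditions $\Psi\ge1$ and $\Psi\ge-1$ persists once it holds at a late index. As $|\Psi(\pi_j)|\le1/2$ infinitely often, we conclude that $|\Psi(\pi_j)|\le1$ eventually.

Put $\bar f=f+\varepsilon$. For all large $j$, (10) now gives
$$\frac f{\bar f}\,\Delta\Psi\ge\frac{c_1\Theta^2}{\bar f\delta}-C\bar f\delta\ge2c_1\Theta-C'\bar f\delta.$$
The function $f/\bar f$ is bounded and eventually monotone. By summation by parts, the left side has bounded partial sums. Again (14) gives $\sum\Theta_j<\infty$. ∎

### 5.3 Underlying Regularization Problems

A stationary point of the ridge objective $L+\frac\lambda2\|\beta\|^2$ satisfies $g+\lambda\beta=0$. Along a smooth path of such points, $dL=-\lambda\,d(\rho^2/2)$. So if $\rho=R(L)$ on the path, then $\lambda=-1/(RR')$.

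MGF satisfies both relations asymptotically, with the energy in place of the loss and $\bar g=-\mu\beta'$ in place of $g$. By (1), $\bar g'=\mu(g-\bar g)$. Thus $\bar g$ is the exponential moving average of the gradients kept by the algorithm.

**Theorem 3.** *Under A1 and A2, every unbounded MGF trajectory admits a definable decreasing function $R$ with $\rho(t)/R(E(t))\to1$. It also admits a positive function $\lambda(t)\sim-1/(RR')(E(t))$ such that*
$$\int^\infty\Big(\frac{\|\bar g+\lambda\beta\|}{\lambda\|\beta\|}\Big)^2\lambda\,dt<\infty,\qquad \int^t\lambda=\mu\log\|\beta(t)\|+O(1)\to\infty.$$

*Proof.* The statement is invariant under our rescaling, so let $\mu=1$. Lemma 6 with $\Phi=z$ gives $\Delta z\ge-C\varepsilon\delta$. By (14), the bounded sequence $z_j$ converges, and so does $z(t)$.

Put $\lambda(t)=\psi(\tau(t))/\rho(t)^2$. Its integral over a block is $\sigma(1+O(\gamma))=S+O(\varepsilon\delta)$, by (9). Hence $\int^t\lambda=\log\rho+O(1)$. Since $\tau'=\|v\|^2/\psi$,
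$$\frac{\|v-\lambda\beta\|^2}{\lambda\rho^2}=\tau'-2(\log\rho)'+\lambda.$$
The integral of the right side is $z(t)+O(1)$, which is bounded. Finally, multiply $R$ by the constant that makes $\rho/R(E)\to1$. This does not change $\psi=-R/R'$, and the formula for $\lambda$ follows. ∎

**Remark 2.** The relative residual of the ridge equation is square integrable against the infinite measure $\lambda\,dt$. So it tends to zero outside a set of finite measure. The theorem concerns stationarity and makes no claim of global optimality.

## 6 An Example Above the Threshold

**Theorem 4.** *For every $p>2$ and $\mu>0$, there is a loss on $\mathbb R^3$ satisfying A1, with locally Lipschitz gradient and $\|\nabla L(\beta)\|\le C\exp(\|\beta\|^p)$, for which some MGF trajectory tends to infinity and has no limit direction.*

By Do et al. [2026], every GF trajectory of the same loss that tends to infinity does converge in direction.

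Notation in this section is independent of Sections 3–5. Take $\mu=1$, choose $2<2+a<q<p$, and put
$$L(x_1,x_2,y)=V(x_1)+V(x_2)+\frac M2Z_+^2+W(Y),$$
$$V(x)=(1+x^2)^{-a/2},\qquad Z=2x_1-x_2,\qquad Y=e^{|x_1|^q}y,\qquad W(Y)=\frac{Y^4}4-\frac{Y^2}2.$$
Here $M$ is a large constant. The regularity and growth assertions are immediate.

The idea is that $x_1$ advances freely while $y$ rests near the ridge $Y=0$. Repeated excursions of $y$ into the narrowing well beside the ridge brake $x_1$. Braking can start only at one particular speed, which is reached after a bounce off the wall $Z=0$. We select a trajectory that alternates between the two regimes.

*Proof.* Write $G=-V'$, $\kappa=|x_1|^q$, $k=d\kappa/dx_1$ and $\Omega=e^\kappa$. As $x_1\to\infty$,
$$kG(x_1)\to\infty,\qquad \kappa G(x_1)/k\to0.$$
Dots denote derivatives in $t$. Introduce the fast time $dT=\Omega\,dt$, and put $P=\dot y+y$, $H=P^2/2+W(Y)$ and $\epsilon=(\dot\kappa-1)/\Omega$. The equations of motion give exactly
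$$Y_T=P+\epsilon Y,\qquad P_T=Y-Y^3,\qquad H_T=\epsilon YW'(Y), \tag{15}$$
$$\ddot x_1+\dot x_1=G(x_1)-2MZ_+-kYW'(Y),\qquad \ddot x_2+\dot x_2=G(x_2)+MZ_+. \tag{16}$$
We use the following initial conditions, indexed by $\sigma\in[1/2,2]$:
$$x_1=x_*,\quad \dot\kappa=\sigma,\quad x_2=3x_*,\quad\dot x_2=G(x_2),\quad Y=e^{-30\kappa},\quad P=0.$$
Below, $o(1)$ is uniformly small when $x_*$ is large, with $M$ fixed first. The initial energy is $o(1)$ and $L\ge-1/4$, so all speeds are at most 1. Since $G$ eventually decreases, (16) preserves the inequality $\dot x_2\ge G(x_2)$.

**Step 1: passages.** A *peak* is a time with $P=0$ and $Y>1$. A *passage* runs from a peak to the next peak or the first zero of $Y$, and lasts forever if neither occurs.

Suppose that $\epsilon$ and $H$ are $o(1)$. By (15), the motion in $Y\ge1/2$ is then close to the homoclinic orbit $\sqrt2\,\mathrm{sech}\,T$. It enters $0<Y<1/2$ with $Q=P/Y$ close to $-\sqrt{7/8}$. In this region,
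$$Q_T=1-Y^2-Q^2-\epsilon Q,\qquad(\log Y)_T=Q+\epsilon.$$
So $Q$ crosses $[-1/2,1/2]$ at most once, upward and in bounded fast time. If it does, another peak follows. Moreover, $Q$ never exceeds 2, and $Q<-2$ forces $Y$ to vanish.

Let $D$ be the fast time to the nearest peak bounding the passage. With an absolute constant $C_0$, we obtain
$$Y\le C_0e^{-D/3},\qquad\text{and also }\ |P|\le C_0e^{-D/3}\ \text{ if the passage ends in a peak.} \tag{17}$$
In particular, $\int|YW'|\,dT\le C$, and $H$ changes by at most $C\sup(k+1)/\Omega$.

The peaks from which we start will have $|H|\le C(k+1)/\Omega$. The energy inequality gives $V(x_1)\le E(0)-H+C/\Omega$. Since $(k+1)/\Omega$ is much smaller than $V(x_1)$, the coordinate $x_1$ never falls to the level where $V(x_1)=2E(0)$. This confirms that $\epsilon$ and $H$ remain $o(1)$.

We record two consequences. During a passage, the absolute value of the force $kYW'$ integrates to at most $e^{-\kappa/2}$ over any unit time interval. Also, let $t^+$ be the time of the peak ending the passage, or $\infty$ if there is none. Peaks and zeros of $Y$ are crossed transversally, so $t^+$ depends continuously on the starting state, with values in $(0,\infty]$.

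**Step 2: good peaks.** Put $w=(\dot\kappa-1)\Omega/k^2$. Call a peak, placed at $T=0$, *good* if $Z<0$ and $|w|\le1$ there, and
$$0<Y\le C_0e^{-|T|/3},\qquad |P|\le C_0e^{-|T|/3}\qquad\text{for }-10\kappa\le T\le0.$$
By (15), such a peak has $|H|\le C(k+1)/\Omega$. Let $w_0$ be its value of $w$, and let $w^+$ be the value at $t^+$. We claim:

- (a) If $w_0=-1$, the passage ends in a peak within fast time $30\kappa$.
- (b) If it ends in a peak within fast time $30\kappa$, then $w^+<-1$.
- (c) If $w_0=1$, then $t^+=\infty$.

Consider $-10\kappa\le T\le30\kappa$, stopping at the end of the passage. The elapsed real time is $O(\kappa/\Omega)$. Thus $k$ and $\Omega$ are constant up to factors $1+o(1)$, and we freeze them in the definition of $w$. Also $\dot x_1=(1+o(1))/k$ and $Z_+=o(G(x_1))$. With $\chi=(k/\Omega)^2$, (15) and (16) give
$$w_T=-(1+o(1))YW'+O(G(x_1)/k),\qquad H_T=(1+o(1))\chi\,wYW'.$$
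Hence $w$ stays bounded, and $H/\chi+w^2/2$ changes by $o(1)$.

Over each half of the homoclinic orbit, $\int YW'\,dT=\int Y_T^2\,dT=2/3$. At $T=-10\kappa$ we therefore have $w=w_0+2/3+o(1)$ and $H=o(\chi)$. At any positive $T$ in our range with $Y=o(1)$, we have $w=w_0-2/3+o(1)$. At such a time,
$$H/\chi=\tfrac43w_0+o(1). \tag{18}$$

If $w_0=-1$, (18) prevents $Y$ from vanishing in this range. It also excludes $Y(15\kappa)\le C_0e^{-5\kappa}$. So (17) proves (a).

Between two peaks there is a time with $P=0$, $Y=o(1)$ and $H<0$. If the second peak comes within $30\kappa$, (18) gives $w_0\le o(1)$. Then $w^+=w_0-4/3+o(1)<-1$, which is (b).

For $w_0=1$, the preceding argument excludes an early second peak. A later one would give $H(15\kappa)=o(\chi)$ by (17), contradicting (18). This proves (c).

Call a compact interval of parameters $\sigma$ *good* if it carries a continuous choice of good peaks, with $w_0=-1$ at one end and $w_0=1$ at the other.

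Good intervals exist. From our initial conditions, the analysis of Step 1 gives a first peak after a fast time between $10\kappa$ and $100\kappa$, with the required decay bounds. Meanwhile $\dot\kappa$ changes by $o(1)$. So $w_0$ runs continuously from below $-1$ to above $1$ as $\sigma$ runs through $[1/2,2]$.

**Step 3: braking.** Take a good interval, with peak times $t_0$. Let $t_1=t_0+1/(2kG(x_1))$, evaluated at the peak. While the passage lasts and $t\le t_1$, we have $Z<0$ and $1/2\le\dot\kappa\le2$. Indeed, under these conditions
$$\ddot\kappa=(1+o(1))kG(x_1)-k^2YW',$$
and the last term integrates to $o(1)$. At $Z=0$ we would have $\dot Z\le4/k-G(2x_1)<0$. If the passage reaches $t_1$, then $\dot\kappa(t_1)=3/2+o(1)$.

Move $\sigma$ from the end where $w_0=-1$. There $t^+<t_1$ and $w^+<-1$, by (a) and (b). By (c), we reach a first parameter with $t^+=t_1$, where $w^+>1$. In between lies a subinterval on which $w^+$ stays in $[-1,1]$ and joins $-1$ to $1$. Its passages last longer than $30\kappa$ by (b), so its new peaks are good by (17).

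Repeat this step. Each repetition uses fast time at least 1, and $\dot\kappa\le2$, so the real time grows without bound, uniformly in $\sigma$. During the repetitions $x_1=O(t^{1/q})$. Meanwhile $\dot x_2\ge G(x_2)$ gives $x_2\ge c\,t^{1/(2+a)}$ with $c>0$. As $q>2+a$, finitely many repetitions give a good interval with $x_1\le x_2/4$ at all its peaks.

**Step 4: free motion.** Start from such an interval. For each $\sigma$, follow $(x_1,x_2)$ through the passage, and then continue it by (16) with the force $kYW'$ removed. This auxiliary curve depends continuously on $\sigma$ on compact time intervals. It obeys the speed and impulse bounds above.

Initially $Z\le-x_2/2$, so $Z$ stays negative for a time of order at least $x_2$. From then until $Z$ vanishes, variation of constants in (16) gives $\dot x_i=(1+o(1))G(x_i)$. Here we use that $G(x_i)$ is nearly constant over the last $\sqrt{x_i}$ time units, and that earlier times contribute $O(e^{-\sqrt{x_i}})$. As $x_2\ge2x_1$, we get $\dot Z\ge\dot x_1$, so $Z$ reaches zero.

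At this contact, write $G_1=G(x_1)$ and $\theta=2^{-1-a}<1/2$. The incoming velocity is $G_1(1,\theta)+o(G_1)$. During contact, $Z$ is a damped linear oscillator with stiffness $5M$, while $x_1+2x_2$ feels no wall force. The contact therefore ends after a time $O(M^{-1/2})$, say at $t_c$, with $\dot Z$ nearly reversed. For $0\le s\le1$, up to errors $(O(M^{-1/2})+o(1))G_1$,
$$\dot x_1(t_c+s)=G_1\Big(1-\frac{8-4\theta}5e^{-s}\Big),\qquad \dot Z(t_c+s)=(2-\theta)G_1(1-2e^{-s}).$$
For large $M$ it follows that $Z<0$ on $(t_c,t_c+1]$, that $\dot x_1(t_c)<0$, and that $\dot x_1(t_c+1)\ge G_1/3$. Both wall crossings are transversal, so $t_c$ is continuous in $\sigma$.

By (a) and (c), $t^+-t_c$ runs continuously from a negative value to $\infty$. Restrict to a subinterval on which it stays in $[0,1]$ and joins 0 to 1. At its ends, $w^+<-1$ and $w^+>1$, respectively. Restrict further so that $w^+$ stays in $[-1,1]$ and joins $-1$ to $1$. These passages last more than one unit of real time, so (17) shows that this interval is good. Every trajectory in it has reached $x_1=x_2/2$ during the passage.

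**Step 5: alternation.** Alternate Steps 3 and 4. The resulting nested compact intervals have a common parameter. Its trajectory has $x_2\to\infty$, positive $x_1$ and bounded $y$. Each of $x_1/x_2\le1/4$ and $x_1/x_2=1/2$ holds at arbitrarily late times. So its direction has no limit. ∎

## 7 Conclusion

For the standard architectures and losses, MGF always selects a limit point or a limit direction, whatever the friction and the initialization. When the weights diverge, the connection with ridge regression survives as an asymptotic stationarity equation. Unlike its counterpart for GF, this conclusion requires a growth condition, and its critical exponent is 2.

Three questions are left open. We do not decide the borderline case $p=2$. The trajectory in Theorem 4 is finely tuned, so directional convergence might hold for almost every initialization without A2. Finally, our results concern the flow, and MGD with a fixed step size would need a substitute for the exact energy identity.
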